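\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The mirror-type point process on the unit circle at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ points on the unit circle with joint density proportional to
\[
\prod_{1\le j<k\le n}|e^{i\theta_j}-e^{-i\theta_k}|^{\beta},
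\]
where $\beta>0$ may depend on $n$ in an arbitrary way. We find the large $n$ asymptotics, including the constant factor, of the partition function and of the generating function of linear statistics, the latter for test functions normalized to the scale of the fluctuations.

The mirror symmetry is broken at $\beta n=2$. Below this value, bounded linear statistics are asymptotically Gaussian. In a window of width $n^{-1/2}$ around it, they have a limit law with quartic exponent on the scale $n^{3/4}$. Above it, we prove that the free energy has exactly two minimizers, both nondegenerate, at every temperature. The proof rests on a weighted Picone-type identity in the half-disk.

For fixed $\beta$ and bounded test functions that are $C^{2,q}$ near $\pm\frac{\pi}{2}$, $0<q\le1$, we recover a formula of Charlier without his restriction on the real part, and with the optimal error term $\bigO(n^{-q/2})$.
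\end{abstract}

\section{Introduction}

Charlier \cite{C} introduced the probability measure
\begin{equation}\label{process}
\frac{1}{Z_n}\prod_{1\le j<k\le n}|e^{i\theta_j}-e^{-i\theta_k}|^{\beta}\prod_{j=1}^n d\theta_j,\qquad \theta_1,\dots,\theta_n\in(-\pi,\pi],
\end{equation}
under which each point is pushed away from the complex conjugates of the others. For fixed $\beta>0$ and large $n$, he showed that the whole configuration gathers near $i$ or near $-i$. His main theorem concerns the integral
\begin{equation}\label{If}
I(f)=\int_{(-\pi,\pi]^n}\prod_{1\le j<k\le n}|e^{i\theta_j}-e^{-i\theta_k}|^{\beta}\prod_{j=1}^n e^{f(\theta_j)}d\theta_j .
\end{equation}
Here and below, test functions are measurable, $2\pi$-periodic and complex-valued. Suppose that $\beta$ is fixed, that $f$ is bounded and $C^{2,q}$ near $\pm\frac\pi2$, and that
\begin{equation}\label{oldcond}
\sup\re f+\beta\log\cos\tfrac{\pi}{16}<\min\{\re f(\tfrac\pi2),\re f(-\tfrac\pi2)\}.
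\end{equation}
Then \cite[Theorem 1.2]{C} gives formula \eqref{fixed} below, with errors $\bigO(n^{-\zeta})$ for any $\zeta<\min\{\frac14,\frac q2\}$. The case where $\beta$ depends on $n$ is posed in \cite{C} as an open problem, together with the prediction of a transition at $\beta\asymp n^{-1}$.

In this paper we extend that theorem to arbitrary $\beta=\beta(n)>0$ and describe the transition. The relevant parameter is
\[
\kappa:=\frac{\beta(n-1)}{2}.
\]
Let $dm=\frac{d\theta}{2\pi}$, let $H$ denote relative entropy, and define the free energy of a probability measure $\mu$ on the circle by
\[
\mathcal F_\kappa(\mu)=H(\mu|m)-\kappa\iint W\,d\mu\,d\mu,\qquad W(\theta,\phi)=\log|e^{i\theta}-e^{-i\phi}|.
\]
Let $F(\kappa)$ be the minimum of $\mathcal F_\kappa$ and $\mathcal M_\kappa$ the set of minimizers. We write $\langle u,v\rangle_\mu=\int uv\,d\mu$, without complex conjugation, and $f_\mu=f-\int f\,d\mu$. If $\mu$ has a bounded density, $T_\mu$ denotes the self-adjoint Hilbert--Schmidt operator on the mean-zero subspace $L^2_0(\mu)$ given by
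\[
\langle u,T_\mu v\rangle_\mu=2\kappa\iint W(\theta,\phi)u(\theta)v(\phi)\,d\mu(\theta)\,d\mu(\phi).
\]
Thus $1-T_\mu$ is the Hessian of $\mathcal F_\kappa$. Recall that $\det_2(1-T)=\prod_l(1-\lambda_l)e^{\lambda_l}$, where the $\lambda_l$ are the eigenvalues of $T$. We begin with the phase diagram.

\begin{theorem}\label{thm:min}
\begin{itemize}
\item[(a)] If $0\le\kappa\le1$, then $\mathcal M_\kappa=\{m\}$ and $F(\kappa)=0$. The eigenvalues of $T_m$ are $\pm\kappa/k$, $k\ge1$.
\item[(b)] If $\kappa>1$, then $\mathcal M_\kappa$ consists of exactly two measures $\mu_\kappa^\pm=\rho_\kappa(\pm\theta)\,dm$. The density $\rho_\kappa$ is smooth and positive, depends analytically on $\kappa$, and satisfies $\rho_\kappa(\theta)>\rho_\kappa(-\theta)$ on $(0,\pi)$. All eigenvalues of $T_{\mu^\pm_\kappa}$ are smaller than $1$.
\item[(c)] Let $D(\kappa)=\det_2(1-T_\mu)$, $\mu\in\mathcal M_\kappa$. As $\kappa\downarrow1$ we have $F(\kappa)\sim-\frac34(\kappa-1)^2$ and $D(\kappa)\sim2(\kappa-1)$. As $\kappa\to\infty$,
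\begin{equation}\label{Flarge}
F(\kappa)=-\kappa\log2+\frac12\log(\pi\kappa)+\frac1{4\kappa}+\bigO(\kappa^{-2}),\qquad D(\kappa)=\frac2e+\bigO(\kappa^{-1}).
\end{equation}
\end{itemize}
\end{theorem}

The next theorem is our main result. Every sequence $\beta(n)>0$ has a subsequence to which one of its two parts applies.

\begin{theorem}\label{thm:main}
Let $\beta=\beta(n)>0$ and $n\to\infty$.
\begin{itemize}
\item[(a)] Suppose that $\sqrt n\,|\kappa-1|\to\infty$. Let $f=f_n$ satisfy, for a constant $M$, for both signs and for all $\theta$,
\begin{equation}\label{adm}
|f(\theta)-f(\pm\tfrac\pi2)|\le M\sqrt{\frac{\min\{1,|\kappa-1|\}}{n}}\;\big(1+\sqrt\kappa\,|e^{i\theta}\mp i|\big).
\end{equation}
Then
\begin{equation}\label{main}
I(f)=\frac{(2\pi)^ne^{-nF(\kappa)}}{\sqrt{D(\kappa)}}\sum_{\mu\in\mathcal M_\kappa}\exp\Big(n\int f\,d\mu+\frac n2\langle f_\mu,(1-T_\mu)^{-1}f_\mu\rangle_\mu+o(1)\Big).
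\end{equation}
If $\liminf\kappa>1$, the term indexed by $\mu_\kappa^\pm$ is the contribution to \eqref{If} of $\mathcal H_\pm=\{\pm\sum_j\sin\theta_j>0\}$. If $\kappa\to\infty$, each $o(1)$ is $\bigO(n^{-1/2}+\kappa^{-1})$, with a constant that depends only on $M$.
\item[(b)] Suppose that $\sqrt n\,(\kappa-1)\to\omega\in\R$. Let $g$ be bounded and $b_1=2\int g(\theta)\sin\theta\,dm$. Then
\begin{equation}\label{crit}
I(n^{-3/4}g)=(2\pi)^n\frac{n^{1/4}}{\sqrt\pi}\,e^{n^{1/4}\int g\,dm}\Big(\int_\R e^{\omega x^2-\frac13x^4+b_1x}dx+o(1)\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{adm} keeps the quadratic term in \eqref{main} bounded. If $\kappa$ stays away from $1$, it holds for $f=g/\sqrt n$ with any bounded $g$. If $\kappa\to\infty$, it also holds for $f=\sqrt\beta\,g$ with $g$ bounded and Lipschitz near $\pm\frac\pi2$. For fixed $\beta$ it therefore covers all the functions allowed in \cite[Theorem 1.2]{C}. The choice $f=0$ gives $Z_n$. For instance, $Z_n\sim(2\pi)^n\sqrt{\pi\kappa/\sin\pi\kappa}$ whenever $\sqrt n\,(1-\kappa)\to+\infty$.
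\end{remark}

For fixed $\beta$ it follows that \eqref{oldcond} can be dropped, and we obtain the exact order of the error.

\begin{theorem}\label{thm:fixed}
Fix $\beta>0$ and $0<q\le1$. If $f$ is bounded and $C^{2,q}$ near $\pm\frac\pi2$, then
\begin{equation}\label{fixed}
I(f)=2^{\beta\frac{n(n-1)}2-\frac12}\Big(\frac{8\pi}{\beta n}\Big)^{\frac n2}e^{1-\frac1{2\beta}}\sum_\pm\exp\Big(nf(\pm\tfrac\pi2)+\frac{f'(\pm\frac\pi2)^2+2f''(\pm\frac\pi2)}\beta+\bigO(n^{-\frac q2})\Big).
\end{equation}
The formula for $I(tf)$ is uniform for $t$ in compact subsets of $\mathbb C$. The statement becomes false if $\bigO(n^{-q/2})$ is replaced by $o(n^{-q/2})$.
\end{theorem}

Theorem \ref{thm:main} also gives limit laws for test functions with no smoothness. Part (d) below concerns a counting statistic, another topic raised in \cite{C}.

\begin{corollary}\label{cor}
Let $(\theta_1,\dots,\theta_n)$ have law \eqref{process}. Let $g$ be real and bounded, with Fourier series $a_0+\sum_{k\ge1}(a_k\cos k\theta+b_k\sin k\theta)$. The following limits hold in distribution.
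\begin{itemize}
\item[(a)] If $\kappa\to\kappa_\infty\in[0,1)$, then
\[
n^{-1/2}\sum_{j=1}^n(g(\theta_j)-a_0)\to\mathcal N\Big(0,\ \frac12\sum_{k\ge1}\Big[\frac{ka_k^2}{k+\kappa_\infty}+\frac{kb_k^2}{k-\kappa_\infty}\Big]\Big).
\]
\item[(b)] If $\sqrt n(\kappa-1)\to\omega\in\R$, then $n^{-3/4}\sum_j(g(\theta_j)-a_0)\to b_1X$, where $X$ has density proportional to $e^{\omega x^2-x^4/3}$.
\item[(c)] If $\kappa\to\kappa_\infty\in(1,\infty)$, then conditionally on $\mathcal H_\pm$, which has probability $\frac12$,
\[
n^{-1/2}\sum_{j=1}^n\Big(g(\theta_j)-\int g\,d\mu_\kappa^\pm\Big)\to\mathcal N\big(0,\langle g_\mu,(1-T_\mu)^{-1}g_\mu\rangle_\mu\big),\qquad\mu=\mu^\pm_{\kappa_\infty}.
\]
\item[(d)] If $\kappa\to\infty$, then $n^{-1/2}\big(\#\{j:\cos\theta_j>0\}-\frac n2\big)\to\mathcal N(0,\frac14-\frac1{4\pi})$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a)--(c), compute the characteristic function from Theorem \ref{thm:main} with $f=itn^{-1/2}g$ or $f=itn^{-3/4}g$. For (d), do the same on $\mathcal H_+$ and on $\mathcal H_-$ with $g=\one_{\cos\theta>0}$. In the notation of Lemma \ref{lem:large} below, $g_\mu=-\frac12\operatorname{sgn}\zeta$, and the variance is $\frac14-\frac12\langle g_\mu,\zeta\rangle_\mu^2+o(1)=\frac14-\frac1{4\pi}+o(1)$.
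\end{proof}

\paragraph{Comparison with earlier work.}
The proof in \cite{C} adapts the method of McKay and Wormald \cite{MW}, which confines every variable to a shrinking interval. This type of analysis has since been carried to all orders for graph enumeration integrals \cite{I,IM}. It is not available for bounded $\kappa$, where the points fill the circle.

For bounded $\kappa$, \eqref{process} is a mean-field Gibbs measure. For regular kernels, formulas of the shape \eqref{main} go back to Bolthausen \cite{B} and Ben Arous and Brunaud \cite{BB}, with nondegeneracy of the minimizers as a hypothesis. Determinant limits for singular kernels were obtained by Delgadino, Gvalani and Rosenzweig \cite{DGR} and by Wang and Zhao \cite{WZ}; see also \cite{DJ}. The limit theorems of \cite{DGR,WZ} concern positive definite repulsive interactions and, in \cite{DGR}, the attractive logarithm at small coupling. Our kernel has infinitely many eigenvalues of each sign, and our coupling is unrestricted. Lemma \ref{lem:laplace} follows the general scheme of these works.

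Mun and Rosenzweig \cite{MR} used the Lebedev--Milin inequality to locate the critical point for a class of translation invariant kernels on the circle. Their argument would also give Theorem \ref{thm:min}\,(a), but it does not count the minimizers beyond the critical point. Limit laws with a quartic exponent are familiar from the Curie--Weiss model, and we borrow the Gaussian linearization used there \cite{EN}. The principal new ingredients here are Theorem \ref{thm:min}\,(b), valid for every $\kappa>1$, and estimates that allow $\kappa\to1$ and $\kappa\to\infty$ at any speed.

\paragraph{Concluding remarks and open problems.}
We obtain no rate of convergence for bounded $\kappa$, and we do not treat gap probabilities or further terms of the expansion. It is natural to ask for an analogue of Theorem \ref{thm:main} for the antipodal process of \cite{C2}, where the broken symmetry is continuous.

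\paragraph{Outline.}
Section \ref{sec:prelim} contains the probabilistic tools. In Section \ref{sec:min} we regard the two half-circles as two species that repel each other. We show that every critical point of $\mathcal F_\kappa$ in which one species dominates is a nondegenerate local minimum, and deduce uniqueness by continuation. Section \ref{sec:main} treats in turn the cases $\kappa\to\kappa_\infty\notin\{1,\infty\}$, $\kappa\to1$ and $\kappa\to\infty$.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line. A kernel $K$ acts on functions by $K\varphi=\int K(\cdot,\phi)\varphi(\phi)\,dm(\phi)$. In $L^2(m\otimes m)$,
\begin{equation}\label{fourier}
W(\theta,\phi)=\log\big|2\sin\tfrac{\theta+\phi}2\big|=\sum_{k\ge1}\frac{\sin k\theta\sin k\phi-\cos k\theta\cos k\phi}{k}.
\end{equation}
This gives the eigenvalues of $T_m$, and shows that $W$ gains one derivative in the Sobolev scale. We put $s(\theta)=\sin\theta$ and $W^\circ=W-s\otimes s$. The empirical measure is $\hat\mu_n=\frac1n\sum_j\delta_{\theta_j}$. Probability measures carry the weak topology, for which $\mathcal F_\kappa$ is lower semicontinuous. In particular, minimizers exist.

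\begin{lemma}\label{lem:ld}
If $\kappa\to\kappa_\infty<\infty$ and $\mathcal C$ is a closed set of probability measures, then
\[
\limsup_{n\to\infty}\frac1n\log\int_{\hat\mu_n\in\mathcal C}e^{\beta\sum_{j<k}W(\theta_j,\theta_k)}dm^{\otimes n}\le-\inf_{\mathcal C}\mathcal F_{\kappa_\infty}.
\]
\end{lemma}

\begin{proof}
Bound $W$ by the continuous kernel $W_R=\max\{W,-R\}$. Sanov's theorem and Varadhan's lemma \cite{DZ} give the claim with $W_R$ in place of $W$ on the right. As $R\to\infty$, the truncated free energies increase to $\mathcal F_{\kappa_\infty}$. They are lower semicontinuous and $\mathcal C$ is compact, so their infima converge.
\end{proof}

From now on, $\E$ and $\PP$ refer to \emph{independent} points $\theta_1,\dots,\theta_n$ with a common law $\mu$. For $\kk\in L^2(\mu\otimes\mu)$, let $\bar\kk$ be obtained from $\kk$ by subtracting the $\mu$-mean in each variable in turn. Set
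\[
S(\kk)=\frac1{2(n-1)}\sum_{j\ne l}\bar\kk(\theta_j,\theta_l),\qquad L(f)=\sum_{j=1}^nf_\mu(\theta_j).
\]
Terms of $S(\kk)$ with different index sets $\{j,l\}$ are orthogonal, so
\begin{equation}\label{L2}
\E\,S(\kk)^2\le\|\kk\|^2_{L^2(\mu\otimes\mu)}.
\end{equation}
Let $K\in\{W,W^\circ\}$ and $\epsilon\in\R$, and suppose that $\mu=\rho m$ with $\rho$ proportional to $e^{\epsilon s+2\kappa K\rho}$. Expanding $\bar K$ gives the exact identity
\begin{equation}\label{split}
e^{\beta\sum_{j<k}K(\theta_j,\theta_k)+\sum_j(\epsilon s+f)(\theta_j)}dm^{\otimes n}=e^{-n\mathcal E+n\int fd\mu}\,e^{S(2\kappa K)+L(f)}d\mu^{\otimes n},
\end{equation}
where $\mathcal E=H(\mu|m)-\kappa\iint K\,d\mu\,d\mu-\epsilon\int s\,d\mu$.

We use Bernstein's inequality in a separable Hilbert space, a consequence of \cite[Theorem 3.4]{P}. If $\xi_j$ are independent and centered, with $\|\xi_j\|\le b$ and $\sum_j\E\|\xi_j\|^2\le v$, then
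\begin{equation}\label{bern}
\PP\Big(\Big\|\sum_j\xi_j\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2(v+br/3)}\Big).
\end{equation}
In the next lemma the kernel need not be symmetric or bounded below.

\begin{lemma}\label{lem:exp}
Let $n\ge2$ and $\mu(E)\le\alpha\le1$. Suppose that $\kk(x,y)=0$ for $y\notin E$, and that for all $x,y$,
\[
\kk(x,y)\le A,\qquad\|\kk(x,\cdot)\|_{L^2(\mu)}\le A,\qquad\|\kk(\cdot,y)\|_{L^2(\mu)}\le A.
\]
If $A^2\alpha\le\frac1{256}$, then $\E\big[e^{S(\kk)};\ \#\{j:\theta_j\in E\}\le\alpha n\big]\le3$.
\end{lemma}

\begin{proof}
We use decoupling by a random partition, see \cite{dG}. For $B\subset\{1,\dots,n\}$ let $Y_B=\frac2{n-1}\sum_{l\in B}\bar\kk(\cdot,\theta_l)$. Then $S(\kk)$ is the average of $\sum_{j\notin B}Y_B(\theta_j)$ over all $B$. By Jensen's inequality it suffices to prove, for each $B$, that
\[
\E\big[e^{\sum_{j\notin B}Y_B(\theta_j)};\mathcal A_B\big]\le3,\qquad\mathcal A_B=\big\{\#\{l\in B:\theta_l\in E\}\le\alpha n\big\}.
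\]
Write $\|\cdot\|$ for the norm of $L^2(\mu)$. The Cauchy--Schwarz and Minkowski inequalities give
\[
\bar\kk(x,y)\le2A\one_E(y)+2A\sqrt\alpha,\qquad\|\bar\kk(\cdot,y)\|\le A(\one_E(y)+\alpha),\qquad\E\|\bar\kk(\cdot,\theta_1)\|^2\le A^2\alpha.
\]
Hence $Y_B\le16A\sqrt\alpha\le1$ and $\|Y_B\|\le8A\alpha$ on $\mathcal A_B$. We have $\int Y_B\,d\mu=0$, and $e^y\le1+y+y^2$ for $y\le1$. Integrating over $\theta_j$, $j\notin B$, therefore bounds the expectation by $\E[e^{n\|Y_B\|^2};\mathcal A_B]$. For $t\le8A\alpha$, \eqref{bern} with $r=nt/4$ yields
\[
\PP(\|Y_B\|\ge t)\le2e^{-nt^2/(96A^2\alpha)}\le2e^{-2nt^2}.
\]
The last expectation is thus at most $1+\int_0^\infty2e^{y-2y}dy=3$.
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $K\in\{W,W^\circ\}$ and $\kappa\to\kappa_\infty<\infty$. Let the points have law $\mu=\rho_nm$, where $\rho_n$ converges uniformly to a continuous positive density $\rho_\infty$, and put $\mu_\infty=\rho_\infty m$. Let $T_n$ and $T_\infty$ be the operators with kernels $2\kappa\bar K$ on $L^2_0(\mu)$ and $2\kappa_\infty\bar K$ on $L^2_0(\mu_\infty)$. Assume that all eigenvalues of $T_\infty$ are smaller than $1$, and that $\|f_\mu\|_\infty=\bigO(n^{-1/2})$.

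If $\mathcal U$ is a neighborhood of $\mu_\infty$, small enough in terms of $K,\kappa_\infty,\mu_\infty$, then for large $n$ the variables $e^{S(2\kappa K)+L(f)}\one_{\hat\mu_n\in\mathcal U}$ are bounded in $L^p$ for some $p>1$, and their mean is
\[
{\det}_2(1-T_n)^{-1/2}\exp\Big(\frac n2\langle f_\mu,(1-T_n)^{-1}f_\mu\rangle_\mu+o(1)\Big).
\]
\end{lemma}

\begin{proof}
Identify each $L^2(\rho_nm)$ with $L^2(m)$ through multiplication by $\sqrt{\rho_n}$. Then $T_n\to T_\infty$ in Hilbert--Schmidt norm. Fix $\lambda\in(0,1)$ above the spectrum of $T_\infty$, and $p>1$ with $p^2\lambda<1$. Given $\eta>0$, there is a real symmetric trigonometric polynomial $P(\theta,\phi)$ with
\[
K-P\le\eta,\qquad\sup_\theta\|(K-P)(\theta,\cdot)\|_{L^2(m)}\le\eta.
\]
Indeed, for $K=W$ one approximates $W_R$ uniformly, with $R$ large, and for $K=W^\circ$ one then subtracts $s\otimes s$.

By H\"older's inequality, the $L^p$ bound follows from bounds on
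\[
\E\,e^{r\re L(f)},\qquad\E\,e^{rS(2\kappa(K-P))},\qquad\E\big[e^{p^2S(2\kappa P)};\hat\mu_n\in\mathcal U\big],\qquad\text{where }r=\tfrac{2p^2}{p-1}.
\]
The first is bounded by Hoeffding's lemma. The second is at most $3$ for small $\eta$, by Lemma \ref{lem:exp} with $\alpha=1$.

For the third, write $2\kappa\bar P=\sum_l\lambda_l'\,e_l\otimes e_l$. Here the $e_l$ are orthonormal in $L^2_0(\mu)$ and are trigonometric polynomials of bounded degree, hence uniformly bounded. For small $\eta$ and large $n$ we have $\lambda_l'\le\lambda$. With $\zz=(n^{-1/2}\sum_je_l(\theta_j))_l$, this gives $S(2\kappa P)\le\frac\lambda2|\zz|^2+C$. Given $\delta>0$, choose $\mathcal U$ so small that $\hat\mu_n\in\mathcal U$ implies $|\zz|\le\delta\sqrt n$ for large $n$. Applying \eqref{bern} to the projections of $\zz$ on a $\delta$-net of the unit sphere, we get
\[
\PP(|\zz|\ge t)\le C_\delta\exp\Big(-\frac{(1-\delta)^2t^2}{2(1+C\delta)}\Big),\qquad0\le t\le\delta\sqrt n.
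\]
Since $p^2\lambda<1$, this bounds the third expectation when $\delta$ is small.

It remains to find the limit in distribution. Note that $\PP(\hat\mu_n\in\mathcal U)\to1$. Put $g_n=\sqrt nf_\mu$. Passing to a subsequence, we may assume that $g_n\to g$ weakly in $L^2$ and that the covariance matrix of $(\re g_n,\im g_n)$ converges. By \eqref{L2}, replacing $K$ by $P$ changes $S$ by $\bigO(\eta)$ in $L^2$. Apply the multivariate central limit theorem and the law of large numbers to $(S(2\kappa P),L(f))$, and let $\eta\to0$. This gives
\[
(S(2\kappa K),L(f))\to\Big(\frac12\sum_l\lambda_l(N_l^2-1),\ L_\infty\Big).
\]
Here $(\lambda_l,\phi_l)$ are the eigenpairs of $T_\infty$ and the $N_l$ are independent standard normal variables. The complex variable $L_\infty$ is centered and jointly Gaussian with them, with $\E L_\infty N_l=\langle g,\phi_l\rangle$ and $\E L_\infty^2=\lim\langle g_n,g_n\rangle$. For $b\in\mathbb C$,
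\[
\E\,e^{\lambda_l(N_l^2-1)/2+bN_l}=\big((1-\lambda_l)e^{\lambda_l}\big)^{-1/2}e^{b^2/(2-2\lambda_l)}.
\]
By uniform integrability, the mean therefore converges to
\[
{\det}_2(1-T_\infty)^{-1/2}\exp\Big(\tfrac12\lim\langle g_n,g_n\rangle+\tfrac12\langle g,T_\infty(1-T_\infty)^{-1}g\rangle\Big).
\]
As $T_\infty$ is compact, the expression in the statement has the same nonzero limit.
\end{proof}

\section{Proof of Theorem \ref{thm:min}\,(a) and (b)}\label{sec:min}

For a function $\varphi$ on the circle, put $\varphi_\pm(\theta)=\varphi(\pm\theta)$, $\theta\in(0,\pi)$. On $(0,\pi)^2$ define
\begin{equation}\label{G}
G(\theta,\phi)=W(\theta,\phi)-W(\theta,-\phi)=\frac12\log\Big(1+\frac{\sin\theta\sin\phi}{\sin^2\frac{\theta-\phi}2}\Big)\ge\frac14\sin\theta\sin\phi,
\end{equation}
and let $\mathcal G\varphi=2\int_0^\pi G(\cdot,\phi)\varphi(\phi)\,dm(\phi)$. By \eqref{fourier}, $\mathcal G\sin k\theta=\frac1k\sin k\theta$.

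\subsection{Positive solutions}

We add an external field $\epsilon\ge0$ to the Euler--Lagrange equation and consider
\begin{equation}\label{EL}
u=\epsilon s+2\kappa W\rho,\qquad\rho=\frac{e^u}{\int e^udm}.
\end{equation}
Any solution has $u\le\epsilon+2\kappa\log2$ and $\int u\,dm=0$, so $\rho\le e^\epsilon4^\kappa$. Since $W$ gains a derivative, $u$ is smooth, with bounds that are uniform for bounded $(\kappa,\epsilon)$. The function $h=\log(\rho_+/\rho_-)$ satisfies
\begin{equation}\label{h}
h=2\epsilon s+\kappa\,\mathcal G(\rho_+-\rho_-).
\end{equation}
We call a solution \emph{positive} if $h\ge0$ and $h\not\equiv0$. By \eqref{G} and \eqref{h}, a positive solution has $h\ge c\sin\theta$. Positivity is therefore preserved under small $C^1$ perturbations of $u$.

\begin{lemma}\label{lem:polar}
Every minimizer of $\mathcal F_\kappa$ other than $m$ is given, up to the reflection $\theta\mapsto-\theta$, by a positive solution of \eqref{EL} with $\epsilon=0$.
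\end{lemma}

\begin{proof}
A minimizer $\mu=\rho m$ has finite entropy. Since $e^{|W(\theta,\cdot)|/2}$ is integrable, the entropy inequality shows that $\int|W(\theta,\cdot)|\,d\mu$ is bounded in $\theta$. Let $\tilde\mu$ have density proportional to $e^{2\kappa W\rho}$. By convexity of the entropy,
\[
\mathcal F_\kappa((1-t)\mu+t\tilde\mu)-\mathcal F_\kappa(\mu)\le-tH(\mu|\tilde\mu)+\bigO(t^2).
\]
Hence $\mu=\tilde\mu$, which is \eqref{EL}. Let $\rho_e$ be the even part of $\rho$. Then
\[
\iint W\,d\mu\,d\mu=\langle\rho_e,W\rho_e\rangle_m+\frac14\int_0^\pi(\rho_+-\rho_-)\,\mathcal G(\rho_+-\rho_-)\,dm.
\]
Replace $(\rho_+,\rho_-)$ by their pointwise maximum and minimum; this is the two-point rearrangement of \cite{BT}. It preserves $\rho_e$ and the entropy. As $G>0$, it strictly lowers $\mathcal F_\kappa$ unless $\rho_+-\rho_-$ has constant sign. Finally, if $\rho_+\equiv\rho_-$, then \eqref{fourier} gives $0\ge\mathcal F_\kappa(\mu)\ge H(\mu|m)$, so $\mu=m$.
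\end{proof}

\subsection{Nondegeneracy}

We need two weights.

\begin{lemma}\label{lem:weights}
There are $C^1$ functions $\ell$ on $[0,\infty)$ and $\gamma$ on $(0,\infty)$, with $0<\gamma(t)\le C/t$, such that for all $t>0$,
\begin{equation}\label{weights}
\gamma'+\gamma^2+\tfrac14(\ell')^2=0,\qquad e^{\ell(t)}+e^{t-\ell(t)}<2\gamma(t)(e^t-1).
\end{equation}
\end{lemma}

\begin{proof}
Take
\[
(\ell(t),\gamma(t))=\begin{cases}\big(\frac t2,\ \frac14\cot\frac t4\big),&t\le\pi,\\[3pt]\big(\frac\pi2+\log\frac{t-\pi+2}2,\ \frac1{2(t-\pi+2)}\big),&t\ge\pi.\end{cases}
\]
Both functions are $C^1$ at $\pi$, and the differential equation holds on each piece. For $t\le\pi$, the inequality reads $2\tan x<\sinh2x$ with $x=\frac t4\le\frac\pi4$. It holds because $(\tan x-x)/x^3$ is increasing and is less than $\frac12$ at $\frac\pi4$, while $\sinh2x>2x+\frac43x^3$. For $t\ge\pi$ we have $\ell\le\frac t2$ and $\gamma e^\ell=\frac14e^{\pi/2}$. Hence
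\[
e^{2\ell}+e^t\le2e^t<e^t\sinh\tfrac\pi2\le\tfrac12e^{\pi/2}(e^t-1)=2\gamma e^\ell(e^t-1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stable}
If $\mu=\rho m$ comes from a positive solution of \eqref{EL}, with $\kappa,\epsilon\ge0$, then all eigenvalues of $T_\mu$ are smaller than $1$.
\end{lemma}

\begin{proof}
We may assume $\kappa>0$. Let $\lambda$ be the norm of the compact operator $\kappa\rho_+^{1/2}\mathcal G\rho_-^{1/2}$ on $L^2((0,\pi),m)$.

\emph{Step 1: $T_\mu\le\lambda$.} We have
\[
W(\theta,\phi)=W(|\theta|,|\phi|)-G(|\theta|,|\phi|)\one_{\theta\phi<0}.
\]
Let $\varphi\in L_0^2(\mu)$ be real. Then $\psi=\rho_+\varphi_++\rho_-\varphi_-$ has integral zero over $(0,\pi)$. On $(0,\pi)^2$, the kernel $W$ differs from $\log(\tan\frac\theta2+\tan\frac\phi2)$ by functions of one variable. The formula $\log y=\int_0^\infty(e^{-r}-e^{-ry})\frac{dr}r$ then gives
\[
\int_0^\pi\!\!\int_0^\pi W(\theta,\phi)\psi(\theta)\psi(\phi)\,dm\,dm=-\int_0^\infty\Big(\int_0^\pi e^{-r\tan\frac\theta2}\psi\,dm\Big)^2\frac{dr}r\le0.
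\]
Consequently
\[
\langle\varphi,T_\mu\varphi\rangle_\mu\le-2\kappa\int_0^\pi\rho_+\varphi_+\,\mathcal G(\rho_-\varphi_-)\,dm\le2\lambda\|\rho_+^{1/2}\varphi_+\|\,\|\rho_-^{1/2}\varphi_-\|\le\lambda\langle\varphi,\varphi\rangle_\mu.
\]

\emph{Step 2: $\lambda<1$.} A pair of singular vectors for $\lambda$, divided by $\rho_\pm^{1/2}$, gives nonzero real functions $\xi_\pm$ with
\[
\lambda\xi_\pm=\kappa\,\mathcal G(\rho_\mp\xi_\mp).
\]
Thus $\xi_\pm$, and hence $\rho_\pm\xi_\pm$, lie in $H^1_0(0,\pi)$. Using the equation again, the sine coefficients $c_k$ of $\xi_\pm$ satisfy $\sum k|c_k|<\infty$.

Extend $\xi_\pm$ and $h$ harmonically to the upper half-disk, by replacing $\sin k\theta$ with $r^k\sin k\theta$, $z=re^{i\theta}$. The extensions are $C^1$ up to the boundary. They satisfy $|\xi_\pm|\le C\im z$ and, by the maximum principle, $h\ge c\im z$. On the upper half-circle, by \eqref{h},
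\begin{equation}\label{bc}
\partial_r\xi_+=\frac\kappa\lambda\rho_-\xi_-,\qquad\partial_r\xi_-=\frac\kappa\lambda\rho_-e^h\xi_+,\qquad\partial_rh\ge\kappa\rho_-(e^h-1).
\end{equation}
Consider the vector fields
\[
V_\pm=e^{\pm\ell(h)}\big(\xi_\pm\nabla\xi_\pm-\gamma(h)\xi_\pm^2\nabla h\big).
\]
(The choice $\ell=0$, $\gamma(t)=1/t$ would give Picone's classical identity.) Harmonicity and the differential equation in \eqref{weights} yield
\begin{align*}
\operatorname{div}V_\pm&=e^{\pm\ell}\Big(|\nabla\xi_\pm|^2+(\pm\ell'-2\gamma)\xi_\pm\nabla\xi_\pm\cdot\nabla h-(\gamma'\pm\ell'\gamma)\xi_\pm^2|\nabla h|^2\Big)\\
&=e^{\pm\ell}\big|\nabla\xi_\pm+(\pm\tfrac12\ell'-\gamma)\xi_\pm\nabla h\big|^2\ge0,
\end{align*}
where the weights are evaluated at $h$. Since $V_\pm=\bigO(\im z)$, there is no flux through the diameter. The outward fluxes through the half-circle are therefore nonnegative. Adding them and using \eqref{bc}, we obtain
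\[
\frac1\lambda\int_0^\pi\rho_-\,(e^\ell+e^{h-\ell})\,\xi_+\xi_-\,dm\ \ge\ J:=\int_0^\pi\rho_-\,\gamma\,(e^h-1)\big(e^\ell\xi_+^2+e^{-\ell}\xi_-^2\big)\,dm>0.
\]
Now $2\xi_+\xi_-\le e^\ell\xi_+^2+e^{-\ell}\xi_-^2$. By the inequality in \eqref{weights}, the left-hand side is strictly less than $J/\lambda$. Hence $\lambda<1$.
\end{proof}

\subsection{Uniqueness}

The map $u\mapsto u-\epsilon s-2\kappa W\rho$ is analytic on the space of $C^1$ functions on the circle. Its derivative $v\mapsto v-2\kappa W(\rho v_\mu)$ is the identity minus a compact operator. An element $v$ of the kernel satisfies $v_\mu=T_\mu v_\mu$. At a positive solution, Lemma \ref{lem:stable} forces $v_\mu=0$, and then $v=0$. By the implicit function theorem, each positive solution lies on a locally unique analytic branch of positive solutions, parametrized by $(\kappa,\epsilon)$.

Fix $\epsilon>0$. By \eqref{h}, positive solutions satisfy $h\ge2\epsilon s$, so a $C^1$ limit of positive solutions is positive. Together with the a priori bounds, this shows that the positive solutions with $\kappa$ in a compact interval form a compact set. Their number is thus finite and locally constant in $\kappa\ge0$. It equals one at $\kappa=0$. So for $\epsilon>0$ there is exactly one positive solution for every $\kappa$.

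Now let $\epsilon=0$. Two distinct positive solutions would persist for small $\epsilon>0$, so there is at most one. If $\kappa<1$, the solution $u=0$ is nondegenerate and continues as $u=\frac\epsilon{1-\kappa}s+o(\epsilon)$ in $C^1$. This branch is positive for small $\epsilon>0$, so there is no positive solution with $\epsilon=0$ and $\kappa<1$. There is none at $\kappa=1$ either, since it would persist for some $\kappa<1$. Lemma \ref{lem:polar} now proves (a).

For $\kappa>1$, $m$ is not a minimizer, because $\mathcal F_\kappa((1+2as)m)=(1-\kappa)a^2+\bigO(a^4)$. Part (b) follows from Lemmas \ref{lem:polar} and \ref{lem:stable} and the uniqueness just shown. \qed

\medskip
We record three consequences. First, $F$ is continuous, being concave, finite and zero on $[0,1]$. Second, $\rho_\kappa\to1$ in $C^1$ as $\kappa\downarrow1$, because any limit point minimizes $\mathcal F_1$. Third, $\rho_\kappa(\pi-\theta)=\rho_\kappa(\theta)$, by uniqueness.

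\section{Proof of Theorems \ref{thm:min}\,(c), \ref{thm:main} and \ref{thm:fixed}}\label{sec:main}

By passing to subsequences, we may assume that $\kappa\to\kappa_\infty\in[0,\infty]$.

\subsection{The case $\kappa_\infty\notin\{1,\infty\}$}

By \eqref{adm}, $f$ differs from a constant by $\bigO(n^{-1/2})$. Take a small open neighborhood of each element of $\mathcal M_{\kappa_\infty}$. If $\kappa_\infty>1$, choose them inside $\{\nu:\pm\int s\,d\nu>0\}$. By Lemma \ref{lem:ld} and the continuity of $F$, the configurations with $\hat\mu_n$ outside these neighborhoods contribute an exponentially small fraction of each term of \eqref{main}. On each neighborhood, apply \eqref{split} with $K=W$, $\epsilon=0$ and the corresponding $\mu\in\mathcal M_\kappa$. The hypotheses of Lemma \ref{lem:laplace} hold by Theorem \ref{thm:min}\,(a) and (b), and the lemma gives \eqref{main}.

\subsection{The case $\kappa_\infty=1$}

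Put $\tau=\max\{|\kappa-1|^{1/2},n^{-1/4}\}$, and in part (b) of Theorem \ref{thm:main} put $f=n^{-3/4}g$. After subtracting a constant, in both parts we have $\int f\,dm=0$ and $\|f\|_\infty=\bigO(\tau n^{-1/2})$.

\medskip\noindent\emph{Step 1: the reduced free energy.}
By \eqref{fourier}, all eigenvalues of $2W^\circ$ are at most $\frac12$. So for $(\kappa,a)$ near $(1,0)$ the equation
\begin{equation}\label{ua}
u=2\kappa as+2\kappa W^\circ\rho,\qquad\rho=\frac{e^u}{\int e^udm},
\end{equation}
has a unique small continuous solution, analytic in $(\kappa,a)$. Write $\nu_a=\rho m$, $\sigma(a)=\int s\,d\nu_a$ and
\[
\Phi(a)=\kappa a^2+H(\nu_a|m)-\kappa\iint W^\circ d\nu_a\,d\nu_a-2\kappa a\sigma(a)=\mathcal F_\kappa(\nu_a)+\kappa(a-\sigma(a))^2.
\]
The function $\Phi$ is even, and \eqref{ua} gives $\Phi'(a)=2\kappa(a-\sigma(a))$. Solving \eqref{ua} to second order, we find
\[
u=2\kappa a\sin\theta+\frac{\kappa^3a^2}{2+\kappa}\cos2\theta+\bigO(a^3),
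\]
where the remainder is orthogonal to $s$. It follows that $\sigma(a)=\kappa a-\frac{1+\kappa}{2+\kappa}\kappa^3a^3+\bigO(a^5)$, and therefore
\begin{equation}\label{Phi}
\Phi(a)=\kappa(1-\kappa)a^2+\frac{\kappa^4(1+\kappa)}{2(2+\kappa)}a^4+\bigO(a^6).
\end{equation}
Moreover $\partial_a\rho\to2s$ uniformly as $(\kappa,a)\to(1,0)$. Hence $\varphi(a):=\int f\,d\nu_a$ satisfies
\begin{equation}\label{phi}
\varphi(0)=0,\qquad\varphi'(a)=2\langle f,s\rangle_m+o(\|f\|_\infty).
\end{equation}

\medskip\noindent\emph{Step 2: reduction to one integral.}
With $s_j=\sin\theta_j$,
\[
e^{\beta\sum_{j<k}s_js_k}=e^{R_n}\sqrt{\frac{n\kappa}\pi}\int_\R e^{-n\kappa a^2+2\kappa a\sum_js_j}da,\qquad R_n=\frac{\kappa(\sum_js_j)^2}{n(n-1)}-\frac{\kappa\sum_js_j^2}{n-1}.
\]
Insert this in $(2\pi)^{-n}I(f)$, and fix a small neighborhood $\mathcal U$ of $m$. By Lemma \ref{lem:ld} and Theorem \ref{thm:min}\,(a), the region $\hat\mu_n\notin\mathcal U$ contributes $\bigO(e^{-cn})$.

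For fixed $\delta>0$, the region $|a|>\delta$ is also exponentially small, even after taking absolute values. Indeed, Lemma \ref{lem:ld} disposes of the configurations with $|\sum_js_j|\ge\delta n/2$. The others have total weight at most $e^{o(n)}$, and for them $|a|>\delta$ is a Gaussian tail of relative size $\bigO(e^{-cn\delta^2})$. We can thus choose $\delta_n\to0$, with $\delta_n/\tau\to\infty$, such that $|a|>\delta_n$ contributes $\bigO(e^{-n^{2/3}})$.

For $|a|\le\delta_n$, apply \eqref{split} with $K=W^\circ$, $\epsilon=2\kappa a$ and $\mu=\nu_a$. The integral over the $\theta_j$, including the factor $e^{-n\kappa a^2}$, becomes
\[
e^{-n\Phi(a)+n\varphi(a)}\,\E\big[e^{R_n+S(2\kappa W^\circ)+L(f)};\hat\mu_n\in\mathcal U\big].
\]
Along any sequence $a\to0$, the variable $R_n$ is bounded and tends to $-\frac12$ in probability. Also $\sqrt n\|f\|_\infty\to0$, and
\begin{equation}\label{detcirc}
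{\det}_2(1-2W^\circ)=2e^{-1}\prod_{k\ge2}(1-k^{-2})=e^{-1}.
\end{equation}
By Lemma \ref{lem:laplace}, the expectation tends to $1$, uniformly for $|a|\le\delta_n$. Thus
\begin{equation}\label{oned}
\frac{I(f)}{(2\pi)^n}=\sqrt{\frac n\pi}\int_{-\delta_n}^{\delta_n}e^{-n\Phi(a)+n\varphi(a)}(1+o(1))\,da+\bigO(e^{-n^{2/3}}).
\end{equation}

\medskip\noindent\emph{Step 3: inside the window.}
Suppose that $\sqrt n(\kappa-1)\to\omega$, and put $a=n^{-1/4}x$. By \eqref{Phi} and \eqref{phi}, the exponent in \eqref{oned} tends to $\omega x^2-\frac13x^4+b_1x$, and its real part is at most $C-cx^4$. Dominated convergence proves \eqref{crit}.

\medskip\noindent\emph{Step 4: outside the window.}
Suppose that $\sqrt n|\kappa-1|\to\infty$. If $\kappa<1$, put $\varsigma=1-\kappa$ and $a_*=0$. If $\kappa>1$, put $\varsigma=2(\kappa-1)$. As a function of $a^2$, $\Phi$ has second derivative $\frac23+o(1)$ on $[0,\delta_n^2]$. For $\kappa>1$ it therefore has a unique small critical point $a_*>0$, and
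\[
a_*^2\sim\tfrac32(\kappa-1),\qquad\Phi(a)-\Phi(a_*)=(\tfrac13+o(1))(a^2-a_*^2)^2.
\]
The measure $\mu_\kappa^+$ gives a small solution of \eqref{ua} with $a=\int s\,d\mu^+_\kappa>0$, and $\Phi'$ vanishes there. Hence $\nu_{\pm a_*}=\mu_\kappa^\pm$ and $F(\kappa)=\Phi(a_*)\sim-\frac34(\kappa-1)^2$.

Put $a=a_*+y/\sqrt{n\varsigma}$, restricting to $a\ge0$ if $\kappa>1$; the half $a\le0$ is treated in the same way. Since $n\varsigma^2\to\infty$, the quantity $n(\Phi(a)-\Phi(a_*))$ tends to $y^2$ and is at least $cy^2$. By \eqref{phi}, $n(\varphi(a)-\varphi(a_*))=(2d_n+o(1))y$, where $d_n=\sqrt{n/\varsigma}\,\langle f,s\rangle_m$ is bounded. So \eqref{oned} gives
\begin{equation}\label{near}
I(f)=\frac{(2\pi)^ne^{-nF(\kappa)}}{\sqrt\varsigma}\sum_{\mu\in\mathcal M_\kappa}\exp\Big(n\int f\,d\mu+d_n^2+o(1)\Big).
\end{equation}
The additive error in \eqref{oned} is absorbed because $F\le0$ and $n\|f\|_\infty=o(\sqrt n)$.

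It remains to match \eqref{near} with \eqref{main}. As $\kappa\to1$, we have $T_\mu\to2W$ in Hilbert--Schmidt norm. The top eigenvalue $\lambda_1$ of $T_\mu$ is therefore simple, its normalized eigenfunction tends to $\sqrt2s$, and the remaining part of $T_\mu$ tends to $2W^\circ$. Differentiating \eqref{ua} at $a=a_*$ gives
\[
(1-T_\mu)\chi=\Phi''(a_*)s_\mu,\qquad\chi=(\partial_au)_\mu\to2s.
\]
Pairing with the top eigenfunction, we get $1-\lambda_1\sim\frac12\Phi''(a_*)\sim\varsigma$. By \eqref{detcirc}, it follows that $D(\kappa)\sim\varsigma$. It also follows that $\frac n2\langle f_\mu,(1-T_\mu)^{-1}f_\mu\rangle_\mu=d_n^2+o(1)$. This proves \eqref{main}, and the first half of Theorem \ref{thm:min}\,(c).

\subsection{The case $\kappa_\infty=\infty$}

By symmetry it suffices to treat $\mathcal H_+$. We use the coordinate $x=\theta-\frac\pi2$, reduced modulo $2\pi$ to $(-\pi,\pi]$. Then $\mathcal H_+=\{\sum_j\cos x_j>0\}$ and
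\begin{equation}\label{w}
W=\log2+w(x+y),\qquad w(x):=\log|\cos\tfrac x2|\le-\tfrac12\sin^2\tfrac x2=\tfrac14(\cos x-1).
\end{equation}
Write $\mu=\mu_\kappa^+=\rho m$, which is even in $x$, and let $E=\{|x|>\kappa^{-1/3}\}$. Throughout, $\kappa$ and $n$ are large, and no relation between them is assumed. In particular, $E$ may contain many points. The next lemma will show that their proportion is small.

\begin{lemma}\label{lem:field}
Let $\nu$ be a probability measure with $\int y^2d\nu\le\kappa^{-3/4}$, and let $\psi$ be real with $|\psi(x)|\le M(1+\sqrt\kappa|x|)$. The probability density with respect to $m$ that is proportional to $\exp(2\kappa\int w(x+y)\,d\nu(y)+\psi(x))$ is at most $e^{-c\kappa x^2}$ on $E$.
\end{lemma}

\begin{proof}
Since $\sin^2\frac{x+y}2\ge\frac12\sin^2\frac x2-\frac14y^2$, the exponent is at most $-c\kappa x^2+C\kappa^{1/4}$. The average of $w(x+y)$ over $|x|\le\kappa^{-1/2}$ is at least $-C(\kappa^{-1}+y^2)$ if $|y|\le\frac\pi2$, and at least $-C\log\kappa$ otherwise. By Jensen's inequality, the normalizing constant is at least $\exp(-C\kappa^{1/4}\log\kappa)$. Finally, $\kappa x^2\ge\kappa^{1/3}$ on $E$.
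\end{proof}

\begin{lemma}\label{lem:large}
Let $v=\int x^2d\mu$ and $\zeta(x)=x/\sqrt v$. As $\kappa\to\infty$,
\[
\rho\le C\sqrt\kappa\,e^{-c\kappa x^2},\qquad v=\frac2\kappa+\bigO(\kappa^{-2}),\qquad\|T_\mu+\zeta\otimes\zeta\|_{\mathrm{HS}}=\bigO(\kappa^{-1}).
\]
The law of $\zeta$ under $\mu$ tends to $\mathcal N(0,1)$, and \eqref{Flarge} holds.
\end{lemma}

\begin{proof}
Testing with the uniform law on $|x|\le\kappa^{-1/2}$, and using \eqref{w}, we get
\[
\frac\kappa4\Big(1-\Big(\int\cos x\,d\mu\Big)^2\Big)\le F(\kappa)+\kappa\log2\le\frac12\log\kappa+C.
\]
As $\int\cos x\,d\mu>0$, this gives $v=\bigO(\kappa^{-1}\log\kappa)$. By Lemma \ref{lem:field} and \eqref{EL}, $\rho\le e^{-c\kappa x^2}$ on $E$. In the integrals below, $E$ therefore contributes $\bigO(e^{-c\kappa^{1/3}})$.

We have $w(x+y)=w(x)+w(y)+\Lambda(x,y)$, where $\Lambda=\log|1-\tan\frac x2\tan\frac y2|$. When integrating against the even measure $\mu$, we may replace $\Lambda$ by $\frac12\log|1-\tan^2\frac x2\tan^2\frac y2|$. Hence \eqref{EL} gives
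\[
\log\rho(x)=\mathrm{const}+2\kappa w(x)+\bigO(\kappa vx^2+\kappa^{-1}),\qquad x\notin E.
\]
Since $v\to0$, this proves the Gaussian bound on $\rho$, and so $v=\bigO(\kappa^{-1})$. Inserting this in the last display, we find, for $x\notin E$,
\[
\rho=\varrho\,\big(1+\bigO(x^2+\kappa^{-1})\big),\qquad\varrho:=\frac{|\cos\frac x2|^{2\kappa}}{z_\kappa},\qquad z_\kappa=\frac{\Gamma(\kappa+\frac12)}{\sqrt\pi\,\Gamma(\kappa+1)}=\frac{e^{-\frac1{8\kappa}+\bigO(\kappa^{-2})}}{\sqrt{\pi\kappa}},
\]
where $\varrho$ is a probability density. This yields the expansion of $v$ and the limit law of $\zeta$. It also yields
\[
H(\mu|\varrho m)=\int\Big(\rho\log\frac\rho\varrho-\rho+\varrho\Big)dm=\bigO(\kappa^{-2}),\qquad\iint\Lambda\,d\mu\,d\mu=-\frac1{8\kappa^2}+\bigO(\kappa^{-3}).
\]
Since $F(\kappa)=-\kappa\log2-\log z_\kappa+H(\mu|\varrho m)-\kappa\iint\Lambda\,d\mu\,d\mu$, the expansion of $F$ follows.

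Finally, define
\begin{equation}\label{kdef}
\kk(x,y)=2\kappa w(x+y)+\frac\kappa4(x^2+y^2)+\frac{xy}v,\qquad\text{so that}\quad\bar\kk=2\kappa\bar W+\zeta\otimes\zeta.
\end{equation}
From $w\le0$, $\rho\le C\sqrt\kappa$ and $w(x)=-\frac18x^2+\bigO(x^4)$, we obtain
\begin{equation}\label{kbounds}
\kk\le C\kappa,\qquad\sup_x\|\kk(x,\cdot)\|_{L^2(\mu)}\le C\kappa^{5/4},\qquad|\kk|\le C\big(\kappa x^4+\kappa y^4+|xy|\big)\ \text{ if }x,y\notin E.
\end{equation}
Thus $\|\kk\|_{L^2(\mu\otimes\mu)}=\bigO(\kappa^{-1})$, which proves the claim on $T_\mu$. The expansion of $D$ follows because $\det_2$ is locally Lipschitz in Hilbert--Schmidt norm \cite[Chapter 9]{S}.
\end{proof}

Write $S=S(2\kappa W)$, $L=L(f)$ and $g=\sqrt nf_\mu$. By \eqref{adm}, $|g|\le C(1+|\zeta|)$. The variable $\zeta$ is sub-Gaussian, uniformly in $\kappa$, so $\E e^{4\re L}\le C$. In view of \eqref{split} and Lemma \ref{lem:large}, what we must prove is
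\begin{equation}\label{goal}
\E[e^{S+L};\mathcal H_+]=\sqrt{\frac e2}\exp\Big(\frac12\langle g,g\rangle_\mu-\frac14\langle g,\zeta\rangle_\mu^2\Big)+\bigO(n^{-1/2}+\kappa^{-1}).
\end{equation}
Let $\alpha=\kappa^{-3}$ and $\mathcal A=\{\#\{j:x_j\in E\}\le\alpha n\}$. Then $\mathcal A\subset\mathcal H_+$, and $\PP(\mathcal A^c)\le\mu(E)/\alpha\le e^{-c\kappa^{1/3}}$.

\medskip\noindent\emph{Step 1: the contribution of $\mathcal A$.}
Split the kernel \eqref{kdef} as
\[
\kk=\kk\one_{x,y\notin E}+\kk\one_{y\in E}+\kk\one_{x\in E,\,y\notin E}.
\]
By \eqref{kbounds}, the first piece is $\bigO(\kappa^{-1/3})$. Lemma \ref{lem:exp}, with the whole circle in place of $E$, applies to any fixed positive multiple of it. The lemma also applies to fixed positive multiples of the second piece and of the transpose of the third, with $A=\bigO(\kappa^{5/4})$ and $\alpha=\kappa^{-3}$. Transposing a kernel does not change $S$. H\"older's inequality therefore gives $\E[e^{8S(\kk)};\mathcal A]\le3$.

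Put $\zz=n^{-1/2}\sum_j\zeta(x_j)$. By \eqref{kdef},
\[
S=\frac12-\frac{\zz^2}2+\Delta,\qquad\Delta=S(\kk)-\frac{\zz^2}{2(n-1)}+\frac{\sum_j\zeta(x_j)^2}{2(n-1)}-\frac12.
\]
By \eqref{L2}, $\|\Delta\|_{L^2}=\bigO(n^{-1/2}+\kappa^{-1})$. The bound just proved and the sub-Gaussian tails of $\zeta$ give $\E[e^{4\Delta};\mathcal A]\le C$. Using $|e^\Delta-1|\le|\Delta|(1+e^\Delta)$ and H\"older's inequality, we obtain
\[
\E[e^{S+L};\mathcal A]=e^{1/2}\,\E\,e^{-\zz^2/2+L}+\bigO(n^{-1/2}+\kappa^{-1}).
\]
Next,
\[
\E\,e^{-\zz^2/2+L}=\int_\R\Big(\int e^{(it\zeta+g)/\sqrt n}d\mu\Big)^n\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt.
\]
The $n$-th power is bounded by $\E e^{\re L}\le C$ for all $t$. For $|t|\le n^{1/6}$, Taylor's formula shows that it equals
\[
\exp\Big(-\frac{t^2}2+it\langle g,\zeta\rangle_\mu+\frac12\langle g,g\rangle_\mu\Big)+\bigO\big((1+|t|)^3n^{-1/2}\big).
\]
Integrating over $t$ proves \eqref{goal} with $\mathcal A$ in place of $\mathcal H_+$.

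\medskip\noindent\emph{Step 2: the rest of $\mathcal H_+$.}
Let $Q=e^{S+\re L}\mu^{\otimes n}$. By \eqref{split}, this measure is the modulus of the integrand of \eqref{If}, divided by $(2\pi)^ne^{-nF(\kappa)+n\re\int fd\mu}$. Step 1, applied to $\re f$, shows that $Q(\mathcal A)\le C$.

Put $\bar c=\frac1n\sum_j\cos x_j$. Since $\sum_j\cos^2x_j\ge n\bar c^2$,
\[
\sum_{j\ne k}\big(\cos(x_j+x_k)-1\big)\le n^2\bar c^2-\sum_j(2\cos^2x_j-1)-n(n-1)\le-n(n-2)(1-\bar c^2).
\]
On $\mathcal H_+$ we have $1-\bar c^2\ge1-\bar c$. So \eqref{w} gives $\beta\sum_{j<k}w(x_j+x_k)\le-c\kappa\sum_jx_j^2$ there. Let $\mathcal B=\{\sum_jx_j^2\le\frac12n\kappa^{-3/4}\}$. Using \eqref{adm} and \eqref{Flarge}, we conclude that
\begin{equation}\label{QB}
Q(\mathcal H_+\setminus\mathcal B)\le\exp(Cn\log\kappa-cn\kappa^{1/4})\le\kappa^{-2}.
\end{equation}

The event $\mathcal B_1=\{\sum_{j\ge2}x_j^2\le\frac12n\kappa^{-3/4}\}$ does not involve $x_1$, and $\mathcal B\subset\mathcal B_1\subset\mathcal H_+$. On $\mathcal B_1$, the conditional law of $x_1$ under $Q$, given the other points, is of the form in Lemma \ref{lem:field}, with $\nu=\frac1{n-1}\sum_{j\ge2}\delta_{x_j}$. Therefore $Q(\mathcal B\cap\{x_1\in E\})\le e^{-c\kappa^{1/3}}Q(\mathcal H_+)$. By symmetry and Markov's inequality,
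\[
Q(\mathcal B\setminus\mathcal A)\le\alpha^{-1}e^{-c\kappa^{1/3}}Q(\mathcal H_+)\le\kappa^{-2}\big(Q(\mathcal A)+Q(\mathcal H_+\setminus\mathcal A)\big).
\]
Together with \eqref{QB}, this gives $Q(\mathcal H_+\setminus\mathcal A)=\bigO(\kappa^{-2})$. This proves \eqref{goal}, and completes the proofs of Theorems \ref{thm:min} and \ref{thm:main}. \qed

\subsection{The case of fixed $\beta$}

We now prove Theorem \ref{thm:fixed}. Here $\kappa\asymp n$, so \eqref{adm} holds and the errors in \eqref{main} are $\bigO(n^{-1/2})$. By Lemma \ref{lem:large}, $nv=4/\beta+\bigO(n^{-1})$. Taylor's formula and the evenness of $\mu=\mu_\kappa^+$ give
\[
n\int f\,d\mu=nf(\tfrac\pi2)+\frac{2f''(\frac\pi2)}\beta+\bigO(n^{-q/2}),\qquad\Big\|\sqrt nf_\mu-\frac{2f'(\frac\pi2)}{\sqrt\beta}\zeta\Big\|_{L^2(\mu)}=\bigO(n^{-1/2}).
\]
The quadratic term in \eqref{main} is thus $f'(\frac\pi2)^2/\beta+\bigO(n^{-1/2})$. The same holds at $-\frac\pi2$. By \eqref{Flarge},
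\[
\frac{(2\pi)^ne^{-nF(\kappa)}}{\sqrt{D(\kappa)}}=2^{\beta\frac{n(n-1)}2-\frac12}\Big(\frac{8\pi}{\beta n}\Big)^{\frac n2}e^{1-\frac1{2\beta}+\bigO(n^{-1})}.
\]
This proves \eqref{fixed}. All the bounds are uniform when $f$ is replaced by $tf$ with $t$ bounded.

To see that the error is optimal, apply \eqref{fixed} to $it\cos^2\theta$. It shows that $\sum_j\cos^2\theta_j\to4/\beta$ in probability under \eqref{process}. Now take $f=|\cos\theta|^{2+q}$. This function is $C^{2,q}$, and it vanishes at $\pm\frac\pi2$ together with its first two derivatives. By convexity,
\[
\sum_jf(\theta_j)\ge n^{-q/2}\Big(\sum_j\cos^2\theta_j\Big)^{1+q/2},
\]
so $I(f)/I(0)\ge1+cn^{-q/2}$ for large $n$. Errors $o(n^{-q/2})$ in \eqref{fixed} would instead give $I(f)/I(0)=1+o(n^{-q/2})$. \qed

\begin{thebibliography}{99}
\small
\bibitem{BT} A. Baernstein II and B.A. Taylor, Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space, \emph{Duke Math. J.} \textbf{43} (1976), 245--268.
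\bibitem{BB} G. Ben Arous and M. Brunaud, M\'ethode de Laplace: \'etude variationnelle des fluctuations de diffusions de type ``champ moyen'', \emph{Stochastics Stochastics Rep.} \textbf{31} (1990), 79--144.
\bibitem{B} E. Bolthausen, Laplace approximations for sums of independent random vectors, \emph{Probab. Theory Related Fields} \textbf{72} (1986), 305--318.
\bibitem{C} C. Charlier, A point process on the unit circle with mirror-type interactions, arXiv:2212.06777.
\bibitem{C2} C. Charlier, A point process on the unit circle with antipodal interactions, arXiv:2212.06787.
\bibitem{dG} V.H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.
\bibitem{DGR} M.G. Delgadino, R. Gvalani and M. Rosenzweig, Sharp mean-field estimates for diffusive log/Riesz gases in the Hilbert--Schmidt regime, arXiv:2609.02743.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
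\bibitem{DJ} M. Duerinckx and P.-E. Jabin, Singular mean-field limits for fluctuations around equilibrium, arXiv:2605.28979.
\bibitem{EN} R.S. Ellis and C.M. Newman, Limit theorems for sums of dependent random variables occurring in statistical mechanics, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{44} (1978), 117--139.
\bibitem{I} M. Isaev, A tail bound for cumulant series for complex functions of independent random variables, arXiv:2508.16952.
\bibitem{IM} M. Isaev and B.D. McKay, Asymptotic enumeration of graph factors by cumulant expansion, arXiv:2508.18731.
\bibitem{MW} B.D. McKay and N.C. Wormald, Asymptotic enumeration by degree sequence of graphs of high degree, \emph{European J. Combin.} \textbf{11} (1990), 565--580.
\bibitem{MR} K. Mun and M. Rosenzweig, Phase transitions in Doi--Onsager, Noisy Transformer, and other multimodal models, arXiv:2604.16288.
\bibitem{P} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, \emph{Ann. Probab.} \textbf{22} (1994), 1679--1706.
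\bibitem{S} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.
\bibitem{WZ} Z. Wang and X. Zhao, Uniform partition-function estimates for Coulomb modulated energy at all positive temperatures, arXiv:2609.00867.
\end{thebibliography}

\end{document}
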